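# Bounded Regret for Relative Belief Multiple Testing under Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2026) proved that an empirical Bayes relative belief rule has risk $1+o(1)$ times that of the Bayes oracle in the univariate two-groups model with polynomial sparsity. We replace this ratio statement by an additive, non-asymptotic one. We construct a data-driven relative belief rule whose expected total number of errors exceeds the oracle's by at most an absolute constant. The bound holds for every number of tests $n$, every dimension, every signal variance and every signal proportion $p\le 1/4$, and it is minimax up to the value of the constant. In the asymptotic framework of Bogdan et al. (2011), with $np/\log\log n\to\infty$, the excess risk of the same rule tends to zero at rate $1/\log(1/p)$. There the rule attains the exact local minimax constant, which we compute. The best earlier bound known to us is $O(np/\log n)$. The prior may be any spherically symmetric scale family with finite variance and a continuous positive density at the origin.

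## 1. Introduction

### 1.1. Background

When many hypotheses are tested and few are false, a natural benchmark is the Bayes oracle, which knows the proportion and strength of the signals. Bogdan et al. (2011) call a rule asymptotically Bayes optimal under sparsity (ABOS) if the ratio of its risk to the oracle's tends to one. This property has been established for false discovery rate procedures and for global-local shrinkage priors. Liang et al. (2026) established it for the relative belief rule of Evans (2015) with normal and uniform priors.

ABOS is a coarse criterion. The oracle makes on the order of $np$ errors, so an ABOS rule may make an unbounded number of additional ones. The criterion also concerns a particular balance between sparsity and signal strength. Liang et al. (2026) accordingly asked for finite sample results, for convergence rates and efficiency comparisons, and for a general class of priors. They also conjectured that a specific multivariate empirical Bayes rule is ABOS.

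We address these questions through the *regret*, the expected number of errors minus that of the oracle. Our contributions are the following.

1. One relative belief rule has regret bounded by an absolute constant, with no condition linking sample size, dimension, sparsity and signal strength. A matching lower bound holds for all rules (Theorem 5.4).

2. In the framework of Bogdan et al. (2011), the regret of this rule tends to zero and is locally minimax with the exact constant (Theorem 6.1).

3. We compute the regret of the count-based rules of Liang et al. (2026). This proves their conjecture under polynomial sparsity. It also shows that, outside an exceptional curve of parameters, their regret exceeds the optimum by a factor of order $np$ (Proposition 6.3).

### 1.2. Problem Setting

We observe independent vectors $X_i\mid\mu_i\sim N_k(\mu_i,\Sigma)$, $i=1,\dots,n$, where $n\ge2$, $k\ge1$ and $\Sigma$ is known and positive definite. We test $H_{0i}:\mu_i=0$ for all $i$. The means follow

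$$\mu_i\overset{\text{i.i.d.}}{\sim}(1-p)\delta_{\{0\}}+pN_k(0,g\Sigma),\qquad (p,g)\in\Theta=(0,1/4]\times(0,\infty),$$

with $p$ and $g$ unknown. The risk $R(\delta)$ of a rule $\delta=(\delta_1,\dots,\delta_n)$ is its expected total number of type I and type II errors. Each $\delta_i$ may use all the data and may be randomized.

## 2. Two-Groups Model, Regret and the Asymptotic Framework

Put

$$Y_i=\tfrac12X_i^\top\Sigma^{-1}X_i,\qquad a=k/2,\qquad \lambda=\frac1{1+g},\qquad\theta=1-\lambda .$$

Under the null, $Y_i$ has density $h(y)=y^{a-1}e^{-y}/\Gamma(a)$. Under the alternative it has density $h_\lambda(y)=\lambda h(\lambda y)$. Write

$$M_j(x)=\int_x^\infty(w-x)^jh(w)\,dw,\qquad G=M_0 .$$

The posterior log-odds of the alternative at $Y_i=y$ are

$$\ell(y)=\theta(y-t),\qquad t=\frac1\theta\Big(\log\frac{1-p}{p}+a\log\frac1\lambda\Big).\tag{1}$$

**Definition 2.1.** The Bayes oracle rejects $H_{0i}$ when $Y_i>t$. Its risk is $R^{BO}$. The regret of $\delta$ is $\mathcal E(\delta)=R(\delta)-R^{BO}$.

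Comparing posterior losses gives

$$\mathcal E(\delta)=\mathbb E\sum_i\Big|\tanh\frac{\ell(Y_i)}2\Big|\,\mathbf 1\{\delta_i\ne\mathbf 1(Y_i>t)\}
=n\int_0^\infty(1-p)\,|e^{\ell}-1|\,h\,\varepsilon_\delta\,dy,\tag{2}$$

where $\varepsilon_\delta(y)=n^{-1}\sum_i\mathbb P\{\delta_i\neq\mathbf 1(y>t)\mid Y_i=y\}$.

The directions of the vectors $\Sigma^{-1/2}X_j$ are uniform and independent of the $Y_j$ and of which hypotheses are true. Hence, given $Y_i=y$, the decision $\delta_i$ is a randomized test based on $m=n-1$ independent copies of $Y$.

For asymptotic statements we use the framework of Bogdan et al. (2011), extended to $k\ge2$ by Qin & Ghosh (2025).

**Assumption 2.2.** The dimension $k$ is fixed, $p_n\to0$, and $\log(1/p_n)/g_n\to z\in(0,\infty)$.

The limiting constant used in those papers is $2z$. Under Assumption 2.2, $\lambda t\to z$ and $R^{BO}\sim np_n\{1-G(z)\}$. Thus ABOS means $\mathcal E=o(np_n)$.

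## 3. Review of Existing ABOS and Regret Results

Bogdan et al. (2011) gave conditions under which the Bonferroni and Benjamini–Hochberg (BH) procedures are ABOS. For global-local priors, Datta & Ghosh (2013) and Ghosh et al. (2016) reached the oracle risk up to a constant factor. Ghosh & Chakrabarti (2017) and Qin & Ghosh (2025) obtained exact ABOS. Recent work treats a step-down procedure and one-factor dependence (Ghosh & Chakrabarti, 2026a; 2026b).

Liang et al. (2026) proved ABOS for relative belief rules whose prior scale is chosen using $p_n$ (their Theorems 5.7 and 6.11). Their data-driven result (Theorem 5.8) requires Assumption 2.2, $k=1$, and $p_n\propto n^{-\beta}$ with $0<\beta<1$.

The sharpest rate we know in this model is due to Neuvial & Roquain (2012). They proved finite sample oracle inequalities for BH thresholding. For $k=1$ and polynomial sparsity these give a relative excess risk $O(1/\log n)$, that is, $\mathcal E=O(np_n/\log n)$.

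For fixed distributions, regret has a longer history. Hannan & Van Ryzin (1965) obtained fast rates in the compound problem with two completely specified distributions. Soloff et al. (2024) obtained total regret of order $n^{1/3}$ for a fixed nonparametric two-groups model. For one fixed regular parametric mixture, margin arguments (Audibert & Tsybakov, 2007) suggest a total regret of order one.

The difficulty here is uniformity. The Fisher information degenerates as $p\to0$ or $g\to0$, the oracle threshold moves into the extreme tail, and $k$ is unrestricted.

## 4. Preliminaries on Relative Belief Inference

The relative belief ratio $\mathrm{RB}$ at $\mu_i=0$ is the posterior density at $0$ divided by the prior density there. The relative belief rule rejects $H_{0i}$ when $\mathrm{RB}<1$.

Let $\pi$ be a spherically symmetric density on $\mathbb R^k$ that is continuous and positive at the origin. Consider the working prior $\mu_i=\sqrt\tau\,\Sigma^{1/2}Z$ with $Z\sim\pi$.

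**Proposition 4.1.** *For each $\tau>0$ there is a unique $r_\pi(\tau)>0$ such that $\mathrm{RB}<1$ if and only if $Y_i>r_\pi(\tau)$. The range of $r_\pi$ contains $[r_\pi(1),\infty)$. If $\mathbb E\|Z\|^2<\infty$, it contains $(a,\infty)$.*

For the normal prior, $r_\pi(\tau)=a(1+1/\tau)\log(1+\tau)$, as computed by Liang et al. (2026). The shape of the prior therefore only parametrizes the thresholds, and the risk depends on how the scale is calibrated.

## 5. Bounded Regret via Relative Belief

For each $y>a+1$, we use the $m$ observations other than $Y_i$ to test whether $\ell(y)>0$. We then convert these tests into a prior scale. Throughout, $u=u(y)=mG(y)$, and sums over $l$ omit $l=i$. Proofs for Sections 4 and 5 are in Appendix B.

### 5.1. A Local Test

The ratio of the marginal density of $Y$ to $h$ is a constant plus an exponential. Three adjacent averages determine such a function, as in Prony's method. For $w>0$ with $3w\le y-a$, let

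$$\widehat Q_j(w)=\frac1{mw}\sum_l\frac{\mathbf 1\{y-jw<Y_l\le y-(j-1)w\}}{h(Y_l)},\qquad j=1,2,3 .$$

For $Q\in\mathbb R^3$ put $D_1=Q_1-Q_2$ and $D_2=Q_2-Q_3$. When $0<D_2<D_1$, define

$$F(Q)=D_1\,\psi(D_2/D_1)-Q_1,\qquad \psi(r)=\frac{1-r-\log r}{(1-r)^2}.$$

**Proposition 5.1.** *At $Q=\mathbb E\widehat Q(w)$, we have $D_2/D_1=e^{-\theta w}$ and $F(Q)=(1-p)(e^{\ell(y)}-1)$.*

The appropriate width is of the unknown order $1/\theta$, so we scan dyadic widths, in the spirit of Lepskii (1990). Let

$$\mathcal K=\{Q:\ D_1>0,\ \ 2/3\le D_2/D_1\le 9/10,\ \ F(Q)>0\}.$$

The *local test* rejects at $y$ if $u\le1$, or if $\widehat Q(w)\in\mathcal K$ for some

$$w=\frac{2^jG(y)}{9h(y)},\qquad j=0,1,\dots,\qquad 3w\le y-a .$$

### 5.2. A Tail Test

When signals are strong, most of the information lies to the right of $y$. Define

$$T_0=\sum_l\mathbf 1(Y_l>y)-u,\qquad T_1=\sum_l(Y_l-y)_+-mM_1(y).$$

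For $0<s<1$ let

$$J_0(s)=G(sy)-G(y),\qquad J_1(s)=\frac{M_1(sy)}s-M_1(y),\qquad\chi_y(s)=\log\frac{J_1(s)}{J_0(s)} .$$

**Proposition 5.2.** *We have $\nu_j:=\mathbb ET_j=mpJ_j(\lambda)$ and $\chi_y'<0$. Hence*

$$\Psi_y(\chi_y(s))=\log\frac{mJ_0(s)}{1+s^ae^{(1-s)y}}$$

*defines a smooth function $\Psi_y$ on an open interval. Moreover,*

$$\xi:=\log\nu_0-\Psi_y\big(\log(\nu_1/\nu_0)\big)=\log\{p+(1-p)e^{\ell(y)}\}.$$

Put $\widehat x=\log(T_1/T_0)$ and $\widehat\xi=\log T_0-\Psi_y(\widehat x)$. The *tail test* rejects at $y$ if $\widehat\xi>0$. We call it *available* when both of the following hold:

- $yu>1$, $T_0\ge16(1+u)$ and $T_1>0$;
- $\Psi_y$ is defined on $[\widehat x-1,\widehat x+1]$, and $|\Psi_y'|\le\Lambda:=\{T_0/(1+u)\}^{1/4}$ there.

### 5.3. The Rule and Its Regret

**Definition 5.3.** At each $y>a+1$, use the tail test if it is available and the local test otherwise. Let $S_i$ be the set of $y$ at which this combined test rejects. Define $\widehat t_i$ by $G(\widehat t_i)=\int_{S_i}h$, and choose $\widehat\tau_i$ with $r_\pi(\widehat\tau_i)=\widehat t_i$. The rule $\widehat\delta$ rejects $H_{0i}$ when $\mathrm{RB}<1$ under the prior with scale $\widehat\tau_i$.

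The set $S_i$ contains all large $y$, so $a+1\le\widehat t_i<\infty$. By Proposition 4.1, $\widehat\tau_i$ exists whenever $\pi$ has finite variance. The passage from $S_i$ to a threshold is the monotonization device used by van Houwelingen (1976) for empirical Bayes tests.

**Theorem 5.4.** *There are absolute constants $0<c<C<\infty$ such that, for all $n\ge2$, $k\ge1$ and $\Sigma$, and every $\pi$ as in Section 4 with finite variance,*

$$c\le\inf_\delta\sup_{(p,g)\in\Theta}\mathcal E(\delta)\le\sup_{(p,g)\in\Theta}\mathcal E(\widehat\delta)\le C .$$

Dividing by $R^{BO}$ gives the following.

**Corollary 5.5.** *Along every sequence $(n,k,p,g)$ with $p\le1/4$ and $R^{BO}\to\infty$, we have $R(\widehat\delta)/R^{BO}\to1$. Under Assumption 2.2, $R(\widehat\delta)/R^{BO}=1+O(1/(np_n))$.*

*Remark 5.6.* If $\pi$ has infinite variance, replace $\widehat t_i$ by $\max\{\widehat t_i,r_\pi(1)\}$. When $p\le(1+e^{r_\pi(1)})^{-1}$, (1) gives $t\ge r_\pi(1)$, so the replacement can only move the threshold toward $t$. By (2), all our upper bounds then remain valid. This covers the Cauchy prior, for example.

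## 6. Exact Minimax Regret in the Asymptotic Framework

Proofs for this section are in Appendix C.

### 6.1. The Optimal Constant

With each $M_j$ evaluated at $z$, put

$$\sigma^2=\frac{M_2}{M_0M_2-M_1^2},\qquad\kappa_k(z)=\frac{h(z)\sigma^2}{2}.$$

For example, $\kappa_2(z)=1$ for every $z$.

**Theorem 6.1.** *Suppose that Assumption 2.2 holds and $np_n/\log g_n\to\infty$. Let $\epsilon_n\to0$ with $\epsilon_n\sqrt{np_n}\to\infty$, and let*

$$\Theta_n=\{(p,g):|p/p_n-1|\le\epsilon_n,\ |g/g_n-1|\le\epsilon_n\}.$$

*Then*

$$\lim_{n\to\infty}g_n\sup_{\Theta_n}\mathcal E(\widehat\delta)=\lim_{n\to\infty}g_n\inf_\delta\sup_{\Theta_n}\mathcal E(\delta)=\kappa_k(z).$$

The growth condition holds whenever $np_n/\log\log n\to\infty$. Since $g_n\sim\log(1/p_n)/z$, the difference $R(\widehat\delta)-R^{BO}$ tends to zero although both risks diverge.

A growth condition of this kind is unavoidable for rules with bounded regret.

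**Proposition 6.2.** *Suppose that Assumption 2.2 holds with $np_n=o(g_n)$. If $\sup_\Theta\mathcal E(\delta^{(n)})\le B$ for all $n$, then for large $n$ the regret of $\delta^{(n)}$ at $(p_n,g_n)$ is at least $c_{k,B}\,e^{-2np_n}$, where $c_{k,B}>0$.*

Thus such rules cannot be ABOS when $np_n$ stays bounded. They also cannot have regret $O(1/g_n)$ when $np_n\le\frac13\log g_n$.

### 6.2. Comparison with Count-Based Calibration

Fix $d_1\ge1$ and $d_2\ge2$. Let $\widetilde\delta$ be the relative belief rule for the prior $N_k(0,\widetilde\tau\Sigma)$, where

$$\widetilde\tau=\Big(\frac{d_1n}{\max(d_1,S)}\Big)^{2/k}\log n,\qquad S=\sum_{i=1}^n\mathbf 1(2Y_i>d_2\log n).$$

For $k=1$ this is the rule in Theorem 5.8 of Liang et al. (2026). For $k\ge2$ and $(d_1,d_2)=(1,2)$ it is the rule they conjectured to be ABOS.

**Proposition 6.3.** *Suppose that Assumption 2.2 holds and $p_n\propto n^{-\beta}$ with $0<\beta<1$. Then*

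$$\mathcal E(\widetilde\delta)=\frac{np_n}{g_n}\big\{h(z)(d-1+e^{-d})+o(1)\big\},\qquad d=\log\frac{d_1}{G(d_2z/(2\beta))}-z-a\log\frac\beta z .$$

In particular, $\widetilde\delta$ is ABOS. For each $z$, the offset $d$ is strictly decreasing in $\beta$ and so vanishes for at most one $\beta$. For every other $\beta$, the regret of $\widetilde\delta$ has order $n^{1-\beta}/\log n$, whereas that of $\widehat\delta$ is $O(1/\log n)$.

## 7. Conclusion and Discussion

In the Gaussian two-groups model, not knowing the sparsity and the signal strength costs a bounded number of errors, whatever the number of tests and the dimension. In the usual sparse framework the cost vanishes, and Theorem 6.1 gives its exact asymptotic value. One relative belief rule achieves both results.

Some restriction on $p$ is needed. As $g\to0$, the data distributions for $p=1/4$ and $p=3/4$ merge while their oracles make opposite decisions, which forces a regret linear in $n$.

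We have not optimized the constant in Theorem 5.4 or studied the rule numerically, and it costs more to compute than a count-based rule. Our results assume independence, known $\Sigma$ and a Gaussian signal distribution. Whether bounded regret persists for unknown $\Sigma$ is a natural next question.

## A. Notations

Positive constants $c,C$ may change from line to line. They are absolute in Appendix B and may depend on $k,z$ in Appendix C, as may the constants implicit in $\asymp$. For $y\ge a$ write

$$q=(1-p)(1+e^{\ell}),\qquad u=mG(y),\qquad v=m\int_y^\infty qh,\qquad A=\frac{mh(y)}{\theta}.$$

The same formula defines $q$ for all $y>0$, and $qh$ is the marginal density of $Y$. The function $q$ is increasing and at least $3/4$. Hence $v\ge qu$. Also $v=u+\nu_0\ge u$.

A test at $y\ne t$ is *wrong* if it differs from $\mathbf 1(y>t)$. On $(a+1,\infty)$ define the measure

$$d\omega=m(1-p)|e^\ell-1|h\,dy,\qquad\text{so that}\qquad d\omega\le q\,|du|=|dv|.$$

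We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). If $W_l$ are independent and $\sum_l\mathbb E|W_l|^j\le j!\,Vb^{j-2}/2$ for all integers $j\ge2$, then

$$\mathbb P\Big(\Big|\sum_l(W_l-\mathbb EW_l)\Big|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{2(V+bx)}\Big\}.$$

If $0\le W_l\le b$, any $V\ge b\sum_l\mathbb EW_l$ is allowed.

## B. Proofs for Bounded Regret via Relative Belief

### B.1. Proof of Proposition 4.1

By Bayes' formula and spherical symmetry, $1/\mathrm{RB}$ at $Y_i=y$ equals

$$B(y,\tau)=\mathbb E\big[\cosh(\sqrt{2\tau y}\,Z_1)\,e^{-\tau\|Z\|^2/2}\big].$$

The integrand is at most $e^y$, so $B$ is continuous and tends to $0$ as $\tau\to\infty$. In $y$ it increases strictly from a value below $1$ to infinity. This defines $r_\pi$.

By the intermediate value theorem, $y$ lies in the range of $r_\pi$ as soon as $B(y,\tau)\ge1$ for some $\tau$. For $y\ge r_\pi(1)$, take $\tau=1$.

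For fixed $y$, the integrand differs from $1$ by at most a multiple of $\tau\|Z\|^2$. If the variance is finite, dominated convergence gives $\{B(y,\tau)-1\}/\tau\to(y-a)\mathbb EZ_1^2$ as $\tau\to0$. The limit is positive for $y>a$. $\square$

### B.2. Proofs of Propositions 5.1 and 5.2

Put $s=\theta w$ and $r=e^{-s}$. The mean $Q_j=\mathbb E\widehat Q_j$ is the average of $q$ over the $j$th window. Thus

$$Q_j=(1-p)\Big\{1+e^{\ell}r^{j-1}\frac{1-r}{s}\Big\},\qquad D_1=(1-p)e^\ell\frac{(1-r)^2}{s},\qquad D_2=rD_1.\tag{3}$$

So $D_1\psi(r)=(1-p)e^\ell\{1+(1-r)/s\}$, and Proposition 5.1 follows.

For Proposition 5.2, the formula for $\nu_j$ is immediate from the mixture. Since $J_1(s)=\int_y^\infty\{G(sx)-G(x)\}\,dx$, we have $J_0'(s)=-yh(sy)<0$ and

$$\frac{J_1'(s)}{J_0'(s)}=\int_y^\infty(x/y)^ae^{-s(x-y)}\,dx .$$

This ratio is strictly decreasing in $s$. As $J_0(1)=J_1(1)=0$, the quotient $J_1(s)/J_0(s)$ is a weighted average of the ratio over $[s,1]$. Therefore

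$$\Big(\frac{J_1}{J_0}\Big)'=\frac{J_0'}{J_0}\Big(\frac{J_1'}{J_0'}-\frac{J_1}{J_0}\Big)<0 .$$

Finally, $e^\xi=p(1+\lambda^ae^{\theta y})=p+(1-p)e^\ell$. $\square$

### B.3. Auxiliary Lemmas

Let $\rho(y)=-h'(y)/h(y)=1-(a-1)/y$ and $\eta=h/G$. The hazard $\eta(y)$ is the $h$-weighted average of $\rho$ over $(y,\infty)$, and $A/u=\eta/\theta$.

**Lemma B.1.** *Let $(p,g)\in\Theta$.*

*(i) If $x\ge y\ge a$, then $\rho(x)\ge\rho(y)/2>0$ and $\eta(x)\ge\eta(y)/2$.*

*(ii) We have $t>a+1/\theta$, and $\eta(y)\ge\theta/3$ for $y\ge t$.*

*(iii) If $y\ge a$, $\ell(y)\le1$ and $v>7u$, then $A<4u$.*

*Proof.* (i) For $a\ge1$, $h$ is log-concave, so $\rho$ and $\eta$ are nondecreasing, and $\rho(a)>0$. For $a=1/2$, both lie in $[1,2]$ on $[a,\infty)$.

(ii) We have $\log\{(1-p)/p\}\ge\log3>1$ and $\log(1/\lambda)\ge\theta+\theta^2/2$. So (1) gives $t>1/\theta+a(1+\theta/2)$. On $[t,\infty)$ it follows that $\rho\ge1-a/t\ge\theta/3$, and $\eta$ inherits this bound.

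(iii) Suppose $A\ge4u$. By (i), the null hazard is at least $2\theta$ beyond $y$. Under the null, therefore, $\mathbb E[e^{\theta(Y-y)}\mid Y>y]\le2$. This gives $v/u\le1+2e^\ell<7$, a contradiction. $\square$

Let $\Delta=\max_{j=0,1}|\log(T_j/\nu_j)|$, with $\Delta=\infty$ if some $T_j\le0$.

**Lemma B.2.** *If $\nu_0\ge u$ and $0<\epsilon\le1$, then $\mathbb P(\Delta\ge\epsilon)\le4e^{-c\epsilon^2v}$.*

*Proof.* Let $L=M_1/M_0$ be the mean residual life. It is nonincreasing when $a\ge1$. When $a=1/2$, $h$ is log-convex and $L$ increases from $1/2$ to $1$. In both cases $M_1\le2L(x)M_0$ on $[x,\infty)$.

Using $M_{j+1}(x)=(j+1)\int_x^\infty M_j$, induction gives $M_{j+1}\le2(j+1)L(x)M_j$ on $[x,\infty)$. Hence $M_j(x)\le j!\{2L(x)\}^jM_0(x)$.

Put $s=L(\lambda y)/\lambda$. Under the alternative, given $Y>y$, the excess $Y-y$ has mean $s$ and $j$th moment at most $j!(2s)^j$. By the monotone likelihood ratio, the corresponding null moments are smaller. It follows that

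$$m\,\mathbb E(Y-y)_+^j\le j!(2s)^jv,\qquad \nu_1\ge s\nu_0\ge sv/2 .$$

The event $\Delta\ge\epsilon$ implies $|T_j-\nu_j|\ge\epsilon\nu_j/2$ for some $j$. Apply Bernstein's inequality to $T_0$ with $(V,b)=(v,1)$ and to $T_1/s$ with $(V,b)=(8v,2)$. $\square$

The error probabilities will be bounded in terms of

$$E_1=e^{-cqu}\,\mathbf 1\{u>1\text{ or }\ell<0\},\qquad E_2=e^{-c\sqrt{(1+u)v}},\qquad E_3=e^{-cA\ell^2}\,\mathbf 1\{|\ell|\le1\}.$$

**Lemma B.3.** *The local test is wrong with probability at most $C(E_1+E_3)$.*

*Proof.* If $u\le1$, the test rejects. This is correct when $\ell>0$. When $\ell<0$ we have $qu\le2$, so the bound is trivial. Assume now that $u>1$.

The windows lie in $[a,y]$, where $h$ decreases. Each summand of $\widehat Q_j(w)$ is therefore at most $1/B_w$, where $B_w=mwh(y)=A\theta w$. Since $Q_j\le Q_1$, Bernstein's inequality gives

$$\mathbb P\big(\|\widehat Q-Q\|_\infty\ge\epsilon Q_1\big)\le6e^{-\epsilon^2B_wQ_1/4},\qquad0<\epsilon\le1.\tag{4}$$

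Let $\mathcal C=\{Q:D_1>0,\ 0.6\le D_2/D_1\le0.95\}$, a convex cone containing $\mathcal K$. The gradient of $F$ depends only on $D_2/D_1$. So $F$ is Lipschitz on $\mathcal C$ with an absolute constant.

*Case $\ell>0$.* By Lemma B.1(ii), the smallest width $1/(9\eta)$ is at most $1/(3\theta)$, and $y-a>1/\theta$. Some admissible width thus satisfies $1/6<\theta w\le1/3$. At this width, (3) gives

$$D_2/D_1\in[0.71,0.85],\qquad D_1\asymp Q_1\asymp q,\qquad F(Q)\ge cQ_1\min(1,\ell).$$

Hence $\widehat Q\in\mathcal K$ whenever $\|\widehat Q-Q\|_\infty<cQ_1\min(1,\ell)$ with $c$ small enough. By (4), the error probability is at most $6\exp\{-cAq\min(1,\ell^2)\}$. The claim follows from $q\ge3/4$ and $A\ge u/3$.

*Case $\ell<0$.* Now $3/4\le Q_1\le2$ at every width. Suppose $\widehat Q\in\mathcal K$ and $\|\widehat Q-Q\|_\infty\le c_1\le1/4$. Then $\widehat Q_1\ge1/2$, and $F(\widehat Q)>0$ gives

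$$\widehat Q_1-\widehat Q_2\ge\frac1{2\max_{[2/3,\,9/10]}\psi}.$$

For a small absolute $c_1$, this forces $Q\in\mathcal C$. The Lipschitz property and Proposition 5.1 then give

$$\|\widehat Q-Q\|_\infty\ge c_2\min(1,|\ell|),\qquad0.05\le\theta w\le0.52 .$$

A rejection therefore requires one of two events.

- At some width, $\|\widehat Q-Q\|_\infty\ge\min(c_1,c_2)$. Since $B_w=2^ju/9$ and $u>1$, this has probability at most $\sum_{j\ge0}6e^{-c2^ju}\le Ce^{-cu}\le CE_1$.
- We have $|\ell|\le1$, and $\|\widehat Q-Q\|_\infty\ge c_2|\ell|$ at one of the at most four widths with $0.05\le\theta w\le0.52$. These widths have $B_w\ge A/20$, so the probability is at most $24E_3$. $\square$

**Lemma B.4.** *The tail test is both available and wrong with probability at most $C(E_2+E_3)$.*

*Proof.* Suppose first that $\nu_0\le8(1+u)$. Then $v\le9(1+u)$, and availability requires $T_0-\nu_0\ge8(1+u)$. By Bernstein's inequality this has probability at most $2e^{-c(1+u)}\le CE_2$.

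Now suppose that $\nu_0>8(1+u)$. As a function of $\ell$, the quantity $\xi$ is increasing, vanishes at $0$, and has derivative at least $3/(3+e)>1/2$ on $[-1,\infty)$. A wrong decision thus requires

$$|\widehat\xi-\xi|\ge\tfrac12\min(1,|\ell|).\tag{5}$$

If the test is available and $\Delta\le1/2$, then $|\widehat x-\log(\nu_1/\nu_0)|\le2\Delta\le1$. Consequently

$$|\widehat\xi-\xi|\le(1+2\Lambda)\Delta\le4\Big(\frac v{1+u}\Big)^{1/4}\Delta .$$

Whether or not $\Delta\le1/2$, an available wrong test therefore implies

$$\Delta\ge\tfrac18\min(1,|\ell|)\Big(\frac{1+u}{v}\Big)^{1/4}.$$

By Lemma B.2 this has probability at most $4\exp\{-c\min(1,\ell^2)\sqrt{(1+u)v}\}$. For $|\ell|>1$ the bound is $4E_2$. For $|\ell|\le1$, we have $v>9u$, so Lemma B.1(iii) gives $A<4u\le4\sqrt{(1+u)v}$. The bound is then at most $4E_3$. $\square$

**Lemma B.5.** *For every $c>0$, $\int(E_1+E_2+E_3)\,d\omega$ is bounded by a constant depending only on $c$.*

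*Proof.* The set $\{u\le1,\ell<0\}$ has $\omega$-measure at most $2$. On $\{u>1\}$,

$$qe^{-cqu}\le qe^{-cq/2}e^{-3cu/8}\le(2/c)\,e^{-3cu/8},$$

which is integrable in $u$. This handles $E_1$. Next, $\int E_2\,d\omega\le\int_0^\infty e^{-c\sqrt v}\,dv$.

For $E_3$, write $y=t\pm x$ with $x>0$, and put $f(x)=A\ell^2=m\theta x^2h(t\pm x)$. Since $|e^\ell-1|\le2|\ell|$ for $|\ell|\le1$, each side of $t$ contributes at most

$$2\int_0^{1/\theta}fe^{-cf}\,\frac{dx}x,\qquad\text{where}\qquad\frac{xf'(x)}{f(x)}=2\mp x\rho(t\pm x).$$

On an interval where $|xf'/f|\ge1$, the function $f$ is monotone and

$$\int fe^{-cf}\,\frac{dx}{x}\le\int e^{-cf}\,|df|\le\frac1c .$$

To the left of $t$ we have $t-x>a$, so $xf'/f\ge2$ throughout.

To the right, let $x_0$ be the smallest solution of $x\rho(t+x)=1$. Then $xf'/f\ge1$ on $(0,x_0]$. By Lemma B.1(i), $xf'/f\le-1$ on $[6x_0,\infty)$. The remaining integral, over $[x_0,6x_0]$, is at most $(\log6)/c$. $\square$

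### B.4. Proof of Theorem 5.4

*Upper bound.* Condition on the observations other than $X_i$. Rejecting when $Y_i$ falls in a set $S$ has risk $p+\int_S\{(1-p)h-ph_\lambda\}$. The sets $S_i$ and $(\widehat t_i,\infty)$ have equal null probability, so by the Neyman–Pearson lemma the second has no larger risk.

Let $\varepsilon(y)$ be the probability that the combined test is wrong at $y$. Since $t>a+1$, accepting for $y\le a+1$ agrees with the oracle. Thus (2) gives

$$\mathcal E(\widehat\delta)\le\frac nm\int\varepsilon\,d\omega.\tag{6}$$

Lemmas B.3 and B.4 give

$$\varepsilon\le C(E_1+E_2+E_3).\tag{7}$$

Lemma B.5 and $n/m\le2$ finish the upper bound.

*Lower bound.* Take $\theta=1/(2\sqrt a)$, $p_0=1/4$ and $p_1=1/4-1/(8\sqrt n)$, with oracle thresholds $t_0<t_1$.

The Kullback–Leibler divergence between the two laws of $m$ observations is at most that between the Bernoulli labels. This is at most $m(p_1-p_0)^2/\{p_0(1-p_0)\}\le1/12$. By Pinsker's inequality, the two values of $\varepsilon_\delta(y)$ sum to at least $1/2$ for every $y\in(t_0,t_1)$.

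By (1), $t_1-t_0\ge\sqrt{a/n}$ and $[t_0,t_1]\subset[a,a+C\sqrt a]$. On the latter interval $\rho\le C/\sqrt a$. Stirling's formula gives $h(a)\ge c/\sqrt a$, so $h\ge c/\sqrt a$ throughout it.

On the middle third of $[t_0,t_1]$, both log-odds have absolute value at least $1/(6\sqrt n)$. By (2), the two regrets sum to at least

$$c\,n\cdot n^{-1/2}\cdot a^{-1/2}\cdot\sqrt{a/n}=c.\qquad\square$$

## C. Proofs for Exact Minimax Regret

We drop the subscript $n$ and write $N=np$. Under Assumption 2.2, $\lambda g\to1$ and $\lambda t\to z$. Since $\ell(t)=0$,

$$nh(t)=\frac{N\lambda h(\lambda t)}{1-p}\sim N\lambda h(z).\tag{8}$$

We also use $G(y)\sim h(y)$ as $y\to\infty$.

### C.1. Proof of Theorem 6.1: Upper Bound

Put $\alpha=M_1^2/(M_0M_2-M_1^2)$, evaluated at $z$.

**Lemma C.1.** *There is $K<\infty$ such that, for large $n$ and all $y\in[t/2,2t]$, the function $\Psi_y$ is defined and satisfies $|\Psi_y'|\le K$ within distance $2$ of $\chi_y(\lambda)$. If $y/t\to1$ and $x-\chi_y(\lambda)\to0$, then $\Psi_y'(x)\to\alpha$.*

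*Proof.* Write the argument of $\chi_y$ as $\zeta/y$. As $y\to\infty$,

$$\chi_y(\zeta/y)-\log y=\log\frac{M_1(\zeta)/\zeta-M_1(y)/y}{M_0(\zeta)-M_0(y)}\longrightarrow\chi_\infty(\zeta):=\log\frac{L(\zeta)}\zeta .$$

The functions and their derivatives converge uniformly on compact subsets of $(0,\infty)$. On the same sets,

$$\frac d{d\zeta}\Psi_y(\chi_y(\zeta/y))\longrightarrow-\frac{h(\zeta)}{M_0(\zeta)}+1-\frac a\zeta=-\frac{L(\zeta)}\zeta ,$$

where we used $M_1(\zeta)=(a-\zeta)M_0(\zeta)+\zeta h(\zeta)$.

If $W\sim h$, then given $W>\zeta$ the variable $W/\zeta-1$ has density proportional to $(1+w)^{a-1}e^{-\zeta w}$ on $w>0$. Its mean is $L/\zeta$, and the derivative of this mean in $\zeta$ is minus its variance. Therefore

$$\chi_\infty'=-\frac{M_2/M_0-L^2}{\zeta L}<0 .$$

By the chain rule, $\Psi_y'(\chi_y(\zeta/y))$ converges locally uniformly to $M_1^2/(M_0M_2-M_1^2)$ evaluated at $\zeta$.

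Since $L(0)=a$ and $L(\infty)=1$, the function $\chi_\infty$ maps $(0,\infty)$ onto $\mathbb R$. Choose a compact interval whose image contains the $3$-neighborhood of $\chi_\infty([z/3,3z])$. Eventually $\lambda y\in[z/3,3z]$ for all $y\in[t/2,2t]$. Both claims now follow from uniform convergence on the chosen interval and strict monotonicity of $\chi_\infty$. $\square$

Every sequence of points of $\Theta_n$ satisfies the hypotheses of the theorem with the same $z$. By (6), it suffices to prove $\lambda^{-1}\int\varepsilon\,d\omega\to\kappa_k(z)$ along any such sequence. The growth condition gives $Ne^{-cN}=o(\lambda)$ for every $c>0$.

By (8), $u\asymp N\lambda$ on $\{|\ell|\le1\}$, and $u(t/2)/N\asymp\lambda e^{t/2}\to\infty$. Also $\nu_0\asymp N$ uniformly on $[t/2,2t]$. We can thus fix a small $\epsilon_0>0$ such that, for large $n$, the interval

$$I=\{y\le2t:\ u\le\epsilon_0N\}$$

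lies in $[t/2,2t]$, contains $\{|\ell|\le1\}$, and satisfies $\nu_0\ge2(1+u)\max(16,K^4)$ at each of its points.

*To the left of $I$.* Here $\ell<-1$. So (7) gives $\varepsilon\le Ce^{-cu}$, and $d\omega\le|du|$. The contribution is $O(e^{-cN})=o(\lambda)$.

*To the right of $I$.* If $yu\le1$, the local test is used and correctly rejects. Otherwise, since $\ell\ge\theta y/2$, for large $n$ we have

$$v\ge qu\ge\frac{3e^{\theta y/2}}{4y}\ge e^{t/2}.$$

Then (7) gives $\varepsilon\le C\exp(-ce^{t/4})(E_1^{1/2}+E_2^{1/2})$. By Lemma B.5, the contribution is $o(\lambda)$.

*On $I$.* Suppose $\Delta\le1/2$. By Lemma C.1 and the choice of $\epsilon_0$, every availability condition holds except possibly $yu>1$. On $[t/2,t]$ we have $yu\ge tu(t)/2\asymp N$. So $yu\le1$ can occur only for $y>t$, where the resulting rejection is correct.

When the tail test is used and $\Delta\le1/2$, we have $|\widehat\xi-\xi|\le(1+2K)\Delta$. Now (5) and Lemma B.2 give

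$$\varepsilon(y)\le4\exp\{-cN\min(1,\ell^2)\},\qquad y\in I.\tag{9}$$

Since $\omega(I)\le\sup_Iv\le CN$, the part of $I$ with $|\ell|>1$ contributes $O(Ne^{-cN})=o(\lambda)$.

*The central part.* On $\{|\ell|\le1\}$, substitute $\ell=s/\sqrt N$. By (8), $\lambda^{-1}d\omega/ds$ is at most $C|s|$ and converges to $h(z)|s|$.

Fix $s\ne0$. For $j=0,1,2,3$,

$$\frac mN\,\mathbb E\big[\{\lambda(Y-y)\}^j\,\mathbf 1(Y>y)\big]\to M_j(z),$$

because the null component contributes $O(u/N)=O(\lambda)$. The squared means contribute $O(mp^2/N)=o(1)$ to the normalized variances. By Lyapunov's theorem,

$$\frac1{\sqrt N}\begin{pmatrix}T_0-\nu_0\\ \lambda(T_1-\nu_1)\end{pmatrix}\Rightarrow N_2\left(0,\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix}\right).$$

Here $\nu_0\sim NM_0$ and $\lambda\nu_1\sim NM_1$. In particular, the tail test is available with probability tending to one. Lemma C.1 and the mean value theorem give

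$$\widehat\xi-\xi=(1+\alpha)\Big(\frac{T_0}{\nu_0}-1\Big)-\alpha\Big(\frac{T_1}{\nu_1}-1\Big)+o_{\mathbb P}(N^{-1/2}).$$

Thus $\sqrt N(\widehat\xi-\xi)$ is asymptotically centered normal with variance

$$\frac{(1+\alpha)^2-2\alpha(1+\alpha)}{M_0}+\frac{\alpha^2M_2}{M_1^2}=\frac{1+\alpha}{M_0}=\sigma^2 .$$

Since $\sqrt N\xi\to s$, we obtain $\varepsilon\to\Phi(-|s|/\sigma)$, where $\Phi$ is the standard normal distribution function. By (9), dominated convergence applies, and

$$\lambda^{-1}\int\varepsilon\,d\omega\to h(z)\int_{\mathbb R}|s|\,\Phi(-|s|/\sigma)\,ds=\frac{h(z)\sigma^2}2.\qquad\square$$

### C.2. Proof of Theorem 6.1: Lower Bound

We average two-point testing bounds along a least favorable curve through $(p_n,g_n)$. With each $M_j$ evaluated at $z$, let

$$b(w)=\frac{M_2-M_1\cdot(w-z)}{\sigma(M_0M_2-M_1^2)}.$$

Then $b(z)=\sigma$ and $\int_z^\infty b^2h=1$. Fix $K>0$. For $|s|\le K$, define $(p_s,\lambda_s)$ by

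$$p_sh_{\lambda_s}(y)=p\,h_\lambda(y)\exp\{-s\,b(\lambda y)/\sqrt N\}.$$

This is possible for large $n$ because $b$ is affine. Both $p_s/p$ and $\lambda_s/\lambda$ equal $1+O(N^{-1/2})$, so the curve eventually lies in $\Theta_n$. Its log-odds are

$$\ell_s(y)=\ell(y)-s\,b(\lambda y)/\sqrt N+O(p/\sqrt N).$$

*Testing $s$ against $s'$.* Let $\gamma_s=e^{\ell_s}/(1+e^{\ell_s})$. The likelihood ratio of one observation is $1+W$, where $\mathbb E_sW=0$ and

$$W=\gamma_s(Y)\big\{e^{(s-s')b(\lambda Y)/\sqrt N}-1\big\}+O(p/\sqrt N)$$

uniformly in $Y$. The marginal density multiplied by $\gamma_s$ equals $p_sh_{\lambda_s}$. Also $\gamma_s(w/\lambda)\to\mathbf 1(w>z)$ for $w\ne z$. Substituting $w=\lambda y$ and using dominated convergence, we get

$$m\,\mathbb E_sW^2\to(s-s')^2,\qquad m\,\mathbb E_s|W|^3\to0 .$$

By Lyapunov's theorem and a Taylor expansion, the log-likelihood ratio of $m$ observations converges under $s$ to $N(-(s-s')^2/2,(s-s')^2)$. The smallest sum of the two error probabilities is $\mathbb E_s\min\{1,\prod_l(1+W_l)\}$. It therefore converges to $2\Phi(-|s-s'|/2)$.

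*Averaging.* Put $y_r=t+\sigma r/(\theta\sqrt N)$. Then $\sqrt N\ell_s(y_r)\to\sigma(r-s)$, and by (8),

$$\frac n\lambda(1-p_s)\,|e^{\ell_s(y_r)}-1|\,h(y_r)\,\frac{dy_r}{dr}\to h(z)\sigma^2|r-s| .$$

Average (2) over $s$ uniform on $[-K,K]$, keeping only $|r|\le K$. For each $r$, pair $s=r+x$ with $s=r-x$, where $0<x<K-|r|$. For large $n$ their oracles make opposite decisions at $y_r$. The testing bound and Fatou's lemma give, for any sequence of rules,

$$\liminf_n\lambda^{-1}\sup_{\Theta_n}\mathcal E\ge\frac{h(z)\sigma^2}{2K}\int_{-K}^K\int_0^{K-|r|}2x\,\Phi(-x)\,dx\,dr .$$

Since $\int_0^\infty x\Phi(-x)\,dx=1/4$, the right side tends to $\kappa_k(z)$ as $K\to\infty$. $\square$

### C.3. Proof of Proposition 6.2

Fix a large $K$ and let $t'$ solve $nG(t')=K$. Take $g'=3$ and $p'/(1-p')=4^ae^{-3t'/4}$. For large $n$ this point lies in $\Theta$, and its log-odds are $\ell'(y)=3(y-t')/4$.

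The marginal density at this point is $q'h$, where $q'=(1-p')(1+e^{\ell'})$. Since $p'\le4^ae^{\ell'}$, we have $|q'-1|\le Ce^{\ell'}$. Hence $q'\log q'-q'+1$ is at most $Ce^{2\ell'}$ below $t'$ and at most $C(1+\ell')e^{\ell'}$ above $t'$. Both bounds integrate against $h$ to $O(h(t'))$. So the Kullback–Leibler divergence of $m$ such observations from $m$ null observations is at most $CK$.

Let $I=[t'+1,t'+2]$, for which $n\int_Ih\asymp K$. Consider the following test based on $m$ observations. Draw $i$ uniformly, draw $Y_i$ from $h$ restricted to $I$, and apply $\delta^{(n)}_i$.

If $K$ is large enough in terms of $B$, then (2) shows that this test rejects with probability at least $1/2$ under $(p',g')$. By the data processing inequality, it rejects with probability at least $e^{-2CK}/4$ when all $m$ observations are null. Under $(p,g)$, they are all null with probability $(1-p)^m\ge e^{-2N}$.

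Finally, (8) and $N=o(g)$ give $nG(t)\to0$. Thus $t-t'\to\infty$, and $\ell\le-1$ on $I$ for large $n$. By (2), the regret at $(p,g)$ is at least $cKe^{-2CK}e^{-2N}$. $\square$

### C.4. Proof of Proposition 6.3

We have $\lambda\log n\to z/\beta$. The null contribution to $\mathbb ES$ is $O((\log n)^{a-1})=o(N)$. Hence $\mathbb ES\sim Nq_*$, where $q_*=G(d_2z/(2\beta))$. For each $\epsilon>0$, Bernstein's inequality shows that $\mathbb P(|S/(Nq_*)-1|>\epsilon)$ is exponentially small in $N$.

When $S\asymp N$, the threshold of $\widetilde\delta$ is

$$\log(d_1n/S)+a\log\log n+o(1).$$

By (1), the oracle threshold is

$$t=z+\log(1/p)+a\log(\beta\log n/z)+o(1).$$

For every $\epsilon>0$, the threshold of $\widetilde\delta$ therefore lies within $\epsilon$ of $t+d$, outside an event of probability $o(1/n)$.

By (2), the fixed threshold $t+x$ has regret

$$N\int_t^{t+x}h_\lambda(y)\{1-e^{-\ell(y)}\}\,dy=N\lambda\big\{h(z)(x-1+e^{-x})+o(1)\big\}.$$

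Off the exceptional event, $\widetilde\delta$ and the fixed threshold $t+d$ disagree only at observations within $\epsilon$ of $t+d$. By (8), the expected number of these is $O(\epsilon N\lambda)$ for $\epsilon\le1$. The exceptional event contributes $o(1)$, and $N\lambda\to\infty$. Letting $\epsilon\to0$ proves the claim. $\square$
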